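# COMMON POINTS AND INDEPENDENCE OF THE LOWER AND UPPER GENERALIZED SEMIDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

In this article we study how far the lower and upper generalized semidifferentials $D^-\varphi(x^0)$ and $D^+\varphi(x^0)$ of Kruger [1] restrict each other. Both sets enter his multiplier rule for equality constraints, and he observes that they can be nonempty with neither containing the other. We ask which points of one set must belong to the other, and which pairs of sets occur.

We prove that the two sets share all their locally extreme points if $\varphi$ is Lipschitz on a separable space satisfying Condition A of [1]. The same holds for all continuous functions on a space $X$ if and only if $\dim X\le 2$. In $R^n$, $n\ge3$, two closed sets are the semidifferentials of a continuous function whenever every bounded component of either set lies in the other. For convex sets, and for disjoint connected sets, this condition is also necessary. In an infinite-dimensional space with separable dual, the pairs arising from continuous functions are exactly all pairs of norm-closed sets.

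The familiar link between the two sets passes through convexification. For a Lipschitz function on $R^n$ both have Clarke's generalized gradient as their convex hull, so both contain its extreme points [1–3]. This gives no information inside the generalized gradient, where the constructions of [1] have their advantage. In contrast, our Theorem 1 is local in the dual space. The possible shapes of a single semidifferential of a Lipschitz function were studied by Henrion [4] and by Daniilidis, Deville, and Tapia-García [5]. The functions in [5] are differentiable, so their two semidifferentials coincide. Tran and Yu [6] constructed a continuous function on a ball in $R^4$ whose subgradients and supergradients lie in disjoint closed sets. Their result concerns a whole domain and does not prescribe the sets. We work at one point and prescribe both sets exactly.

Section 1 contains the definitions and auxiliary properties. Common points are treated in Sec. 2. Functions with prescribed semidifferentials are constructed in Sec. 3 for infinite-dimensional spaces and in Sec. 4 for $R^n$, $n\ge3$.

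Throughout, $X$ is a real Banach space, and $X^*$ carries the weak\* topology unless the norm is mentioned. As in [1], cl denotes the set of weak\* limit points of bounded sequences from a given set. We write $\overline{\rm co}$ for the weak\* closed convex hull, bd for the boundary, $B$ for the closed unit ball, and $|\cdot|$ for the Euclidean norm, and we put $t_+=\max\{t,0\}$. A convex body is a compact convex set with nonempty interior.

## 1. GENERALIZED SEMIDIFFERENTIALS

Let $\varphi$ be real-valued and continuous near $x^0\in X$. For $\varepsilon\ge0$ put

$$\partial^-_\varepsilon\varphi(x)=\Big\{x^*\in X^*:\liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\}$$

and $\partial^+_\varepsilon\varphi(x)=-\partial^-_\varepsilon(-\varphi)(x)$. We call the elements of $\partial_0^-\varphi(x)$ *subgradients* and those of $\partial_0^+\varphi(x)$ *supergradients*. The generalized semidifferentials are

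$$D^\pm\varphi(x^0)=\bigcap_{\varepsilon>0}{\rm cl}\bigcup\big[\partial^\pm_\varepsilon\varphi(x):\|x-x^0\|\le\varepsilon\big].\tag{1}$$

A pair $(A^-,A^+)$ of subsets of $X^*$ is *realizable* if $A^\pm=D^\pm\varphi(0)$ for some continuous $\varphi:X\to R$.

We use the following elementary or standard properties.

1) The sets (1) are norm closed, because $\partial^\pm_{\varepsilon}\varphi(x)+\varepsilon B\subset\partial^\pm_{2\varepsilon}\varphi(x)$. If $\psi(x)=-\varphi(-x)$, then $\partial^\pm_\varepsilon\psi(x)=\partial^\mp_\varepsilon\varphi(-x)$. Thus the two signs can be interchanged in all our statements.

2) If $\dim X<\infty$, then $D^-\varphi(x^0)$ is the set of limits of subgradients at points tending to $x^0$ [1, property 6)].

3) If $\varphi\le g$ near $x$, with equality at $x$, then $\partial^-_\varepsilon\varphi(x)\subset\partial^-_\varepsilon g(x)$. If $g$ is convex and continuous, then $\partial^-_\varepsilon g(x)=\partial_0^- g(x)+\varepsilon B$.

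4) If continuous functions $\varphi_j$ on $R^n$ converge uniformly to $\varphi$, then every subgradient of $\varphi$ is a limit of subgradients of the $\varphi_j$ (the stability property of viscosity theory [7]).

5) For a Lipschitz function on $R^n$, Clarke's generalized gradient $\partial_C\varphi(x)$ contains $\partial^-_0\varphi(x)$. It is the convex hull of the limits of derivatives at points tending to $x$ outside any given null set [2].

Condition A of [1] asks for a function $\psi$ on $X$ that vanishes at $0$, is positive elsewhere, is continuous near $0$, and has a Fréchet derivative of norm at least $1$ in a punctured neighborhood of $0$. It holds in reflexive spaces. We need only one consequence of it, a case of the sum rule [1, properties 2) and 13)]: if $\varphi$ is Lipschitz near $x$ and $g$ is the indicator function of a closed affine subspace $x+L$, then

$$D^-(\varphi+g)(x)\subset D^-\varphi(x)+L^\perp.$$

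For a finite-dimensional subspace $L\subset X$, let $\pi:X^*\to L^*$ be the restriction map. We call the restrictions of $\varphi$ to the sets $x+L$ its *sections*.

6) If $X$ satisfies Condition A and $\varphi$ is Lipschitz near $x^0$, then $\pi D^-\varphi(x^0)$ is the set of limits of subgradients of sections at points tending to $x^0$.

To see this, give $L$ a Euclidean norm. By (1), each $q\in\pi D^-\varphi(x^0)$ is a limit of elements $q_k\in\partial^-_{\varepsilon_k}u_k(x_k)$, where $u_k$ is the section through $x_k$, $x_k\to x^0$, and $\varepsilon_k\downarrow0$. For small $\rho$ the function
$$u_k(y)-\langle q_k,y-x_k\rangle+2\varepsilon_k|y-x_k|^2/\rho$$
has a local minimum with $|y-x_k|<\rho$. This gives a subgradient within $4\varepsilon_k$ of $q_k$.

Conversely, let $q_k\to q$ be subgradients of sections at points $x_k\to x^0$. By the sum rule, $q_k\in\pi D^-\varphi(x_k)$. Hence there are $y_k\to x^0$ and $y_k^*\in\partial^-_{1/k}\varphi(y_k)$ with $\pi y_k^*\to q$. The sequence $\{y_k^*\}$ is bounded, and any of its limit points belongs to $D^-\varphi(x^0)$ and restricts to $q$.

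A point $p$ of a set $A\subset X^*$ is *locally extreme* if it is an extreme point of $\overline{\rm co}(A\cap V)$ for some neighborhood $V$ of $p$. Examples are isolated points, the vertex of a ray, and all points of a circle. A locally extreme point can be interior to the convex hull of $A$.

## 2. COMMON POINTS OF THE TWO SEMIDIFFERENTIALS

**THEOREM 1.** Let $\varphi$ be continuous near $x^0$, and let $p$ be a locally extreme point of $D^-\varphi(x^0)$. Then $p\in D^+\varphi(x^0)$ in each of the following cases:

a) $X$ is separable and satisfies Condition A, and $\varphi$ is Lipschitz near $x^0$;

b) $\dim X<\infty$, and $\varphi$ is differentiable almost everywhere near $x^0$;

c) $\dim X<\infty$, and $p$ lies in a convex body whose boundary does not meet $D^-\varphi(x^0)$;

d) $\dim X\le2$.

In cases b) and c), $p$ is a limit of derivatives of $\varphi$ at points tending to $x^0$ outside any given null set.

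Case c) applies, in particular, when $D^-\varphi(x^0)$ is bounded or $p$ is isolated in it.

As an illustration take $\varphi(x)=\min\{0,|x_1|-|x_2|\}$ on $R^2$. The set $D^-\varphi(0)$ consists of the two horizontal sides and the center of the square $[-1,1]^2$. The set $D^+\varphi(0)$ consists of the two diagonals. Their five common points are exactly the locally extreme points of $D^-\varphi(0)$, and convexification detects only the four corners.

We need two lemmas. Part a) of the first is a variant of the Lipschitz estimate obtained by comparison with cones [8].

**LEMMA 1.** Let $u$ be continuous on an open subset of $R^n$, let $C$ be a convex body, and suppose that $u$ has a subgradient $\bar p\in{\rm int}\,C$ at $\bar x$.

a) If no subgradient of $u$ lies in ${\rm bd}\,C$, then $u$ is Lipschitz near $\bar x$.

b) Suppose that all subgradients of $u$ in ${\rm bd}\,C$ lie in a hyperplane not containing $\bar p$. Then, in every neighborhood of $\bar x$, the set of points where $u$ has a subgradient in $C$ is not null.

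**Proof.** We may assume that $\bar x=0$, $\bar p=0$, and $u(0)=0$. The support function $h$ of $C$ satisfies $c|x|\le h(x)\le c'|x|$ with $c>0$. Choose $\rho>0$ such that $u(x)\ge-c|x|/2$ on $\rho B$, and consider the Lipschitz function

$$v(y)=\min_{|x|\le\rho}\,[u(x)+h(y-x)].$$

Comparison with $x=0$ shows that every minimizer satisfies $c|x|/2\le(c+c')|y|$. Hence the minimizers are interior for small $y$, and

$$v(0)=0,\qquad v(y)\ge-o(|y|).\tag{2}$$

Let $y$ be small, let $q=v'(y)$ exist, and let $x$ be a minimizer. For small $z$,

$$v(y+z)\le u(x+z)+h(y-x),\qquad v(y+z)\le u(x)+h(y+z-x),$$

with equality at $z=0$. Thus $q$ is a subgradient of $u$ at $x$ and of $h$ at $y-x$. In particular $q\in C$, and $q\in{\rm bd}\,C$ unless $x=y$.

In case a) it follows that $v=u$ almost everywhere near $0$, and hence everywhere near $0$.

In case b) write the hyperplane as $\langle q,e\rangle=\alpha$, where $\alpha\ne0$. If the set in question were null near $0$, we would have $\langle v',e\rangle=\alpha$ almost everywhere there. Then $v(te)=\alpha t$ for small $|t|$, contrary to (2). The lemma is proved.

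In the plane, differentiability can be replaced by the fact that suitable paths must cross. Planar topology plays a similar role in Savin's work [9].

**LEMMA 2.** Let $u$ be continuous on an open set $U\subset R^2$ and have no subgradient in

$$\Gamma=(\{1\}\times[-13,13])\cup([-13,13]\times\{1\}).$$

If $u$ has a subgradient of norm less than $1/20$ somewhere in $U$, then it has a supergradient of norm at most $500$ somewhere in $U$.

**Proof.** Let $\bar x$ be a point with such a subgradient. Replacing $u$ by $[u(\bar x+\rho x)-u(\bar x)]/\rho$ with small $\rho$, we may assume that $u(0)=0$ and that $u>-1$ on $S=[-9,9]^2\subset U$.

Let $\{i,j\}=\{1,2\}$. Suppose that $|a_i|<1$, $|a_j|\le4$, $u(a)\le\beta\le5$, and $0<l\le6$. We claim that some path in $S$ leads from $a$ to the line $x_i=a_i+l$ and satisfies

$$|x_j-a_j|<1,\qquad u(x)<\beta+1+l\tag{3}$$

at all its points. The function

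$$g(x)=u(x)-(x_i-a_i)+\sqrt{13^2(x_j-a_j)^2+1/4}$$

has no local minimum, since a local minimum would give a subgradient in $\Gamma$. Let $G$ be the component of $\{x\in{\rm int}\,S:g(x)<\beta+1\}$ containing $a$. Every point of $G$ with $x_i\le a_i+l$ satisfies (3) and $x_i>a_i-7$. If $G$ did not reach the line, its closure would therefore lie in ${\rm int}\,S$, and $g$ would attain a minimum in $G$. So $G$ contains a path from $a$ to the line. Stopping the path at its first meeting with the line proves the claim.

Apply the claim with $a=0$, $\beta=0$, $l=4$ in each coordinate direction. Continue each of the two paths from its end in the other direction, with $\beta=5$, $l=6$. One continuation crosses $[3,5]^2$ from bottom to top and the other from left to right, so they meet.

We obtain a closed curve on which $u<12$. It consists of four arcs lying successively in the strips
$$|x_2|<1,\qquad |x_1-4|<1,\qquad |x_2-4|<1,\qquad |x_1|<1.$$
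Hence it winds once around $z=(2,2)$ and stays at distance greater than $1$ from $z$. The component of its complement containing $z$ is bounded and lies in $S$. The function $u(x)-13|x-z|^2$ exceeds $-1$ at $z$ and is less than $-1$ on the curve. It thus has a local maximum at some $x\in S$, and $26(x-z)$ is the required supergradient. The lemma is proved.

**Proof of Theorem 1.** Put $A^\pm=D^\pm\varphi(x^0)$. These sets are closed. In case a) they are compact, since bounded subsets of $X^*$ are metrizable. Let $V$ be as in the definition of a locally extreme point. It suffices to show that $A^+$ meets every neighborhood

$$Q=\{x^*:|\langle x^*-p,v_i\rangle|\le1,\ i=1,\dots,m\}\subset V,$$

where the $v_i$ span $X$ if $\dim X<\infty$.

The compact set $\Sigma=A^-\cap{\rm bd}\,Q$ does not contain $p$. By Milman's theorem the extreme points of $\overline{\rm co}\,\Sigma$ lie in $\Sigma$, so $p\notin\overline{\rm co}\,\Sigma$. Choose $e\in X\setminus\{0\}$ and $\alpha$ with

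$$\langle x^*,e\rangle<\alpha<\langle p,e\rangle\qquad(x^*\in\Sigma).\tag{4}$$

We first treat cases a)–c). Let $L$ be spanned by $e$ and the $v_i$. Choose $\beta>\max_{A^-\cap Q}\langle\cdot,e\rangle$ and put

$$C=\{q\in\pi Q:\alpha\le\langle q,e\rangle\le\beta\}.$$

This is a convex body in $L^*$ with $\pi p$ in its interior. Its points with $\max_i|\langle q-\pi p,v_i\rangle|=1$ or $\langle q,e\rangle=\beta$ form a compact set disjoint from $\pi A^-$. By property 6) or 2), in a sufficiently small neighborhood $U$ of $x^0$ all subgradients of sections that lie in ${\rm bd}\,C$ satisfy $\langle q,e\rangle=\alpha$. Also, some section $u$ has, at a point $\bar x\in U$, a subgradient as close to $\pi p$ as we please.

The function $u$ is differentiable almost everywhere near $\bar x$. In case b) this is assumed, and in case a) it is Rademacher's theorem. In case c) we take $U$ so small that no subgradient lies on the boundary of the body given in the statement, and Lemma 1a) shows that $u$ is Lipschitz near $\bar x$.

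By Lemma 1b), $u'(y)\in C$ for all $y$ in a non-null set near $\bar x$. These derivatives are supergradients of $u$. Shrinking $U$ and using property 6) or 2) again, we obtain $C\cap\pi A^+\ne\emptyset$. Hence $Q\cap A^+\ne\emptyset$. This also proves the last assertion of the theorem.

In case d) we may assume that $X=R^2$, adding a dummy variable if necessary. Let $p'$ maximize $\langle q,e\rangle+t|q-p|^2$ on $A^-\cap Q$. By (4), $p'\in{\rm int}\,Q$ when $t>0$ is small. We show that $p'\in A^+$.

The set $A^-\cap Q$ lies in a disc with $p'$ on its boundary. After subtracting a linear function and rotating, we may assume that $p'=0$ and that $q_2\ge cq_1^2$ for all $q\in A^-$ near $0$, where $c>0$. For small $k>0$ put

$$\tau_1=(k,-1),\quad\tau_2=(-k,-1),\quad s=\frac{k^2}{2c},\quad u(y)=s^{-1}\varphi(x^0+y_1\tau_1+y_2\tau_2).$$

The sets $D^\pm u(0)$ are the images of $A^\pm$ under the map
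$$q\mapsto\tilde q=s^{-1}(\langle q,\tau_1\rangle,\langle q,\tau_2\rangle).$$
If $|\tilde q|\le500$, then $|q|=O(k)$. If in addition $q\in A^-$, then
$$\tilde q_i\le s^{-1}(k|q_1|-cq_1^2)\le1/2,\qquad i=1,2.$$
Thus $D^-u(0)$ contains $0$ and misses $\Gamma$. By property 2), Lemma 2 applies in every small neighborhood of $0$. Consequently $D^+u(0)$ meets $500B$, and $A^+$ contains a point of norm $O(k)$. Letting $k\to0$ completes the proof.

**COROLLARY 1.** In cases a), b), and d), every bounded component of $D^-\varphi(x^0)$ meets $D^+\varphi(x^0)$.

Indeed, a compact component missing $A^+$ lies in a compact, relatively open subset $K$ of $A^-$ that also misses $A^+$. An extreme point of $\overline{\rm co}\,K$ belongs to $K$ and is locally extreme in $A^-$, which contradicts Theorem 1.

## 3. REALIZABLE PAIRS IN INFINITE-DIMENSIONAL SPACES

**THEOREM 2.** Let $\dim X=\infty$. Every pair of norm-closed, norm-separable subsets of $X^*$ is realizable. In particular, if $X^*$ is norm separable, then a pair is realizable if and only if both sets are norm closed.

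Either set may be empty. The theorem refers to the definition (1), in which the bound on the sequences may depend on $\varepsilon$.

The constructions in this section and the next place small copies of auxiliary functions on an increasingly steep slope. We say that closed sets $S_k\subset X^*$ *tend into* $A$ if for every $r>0$ there is a compact set $F\subset A$, possibly empty, each neighborhood of which contains $S_k\cap rB$ for all large $k$.

**LEMMA 3.** Let $A^\pm\subset X^*$ be norm closed, let $\zeta\in X^*\setminus\{0\}$, and let $0<M_k\uparrow\infty$. Let $f_k:X\to R$ be continuous functions such that $f_k-M_k\zeta$ is bounded and has bounded support. Suppose that, for each sign:

a) $\partial^\pm_\varepsilon f_k(x)\subset S_k^\pm+\varepsilon B$ for all $x$ and $\varepsilon\ge0$, where the closed sets $S^\pm_k$ tend into $A^\pm$ (if $\dim X<\infty$, only $\varepsilon=0$ is required);

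b) every point of some norm-dense subset of $A^\pm$ is the limit of a bounded sequence $x_j^*\in\partial_0^\pm f_{k_j}(x_j)$ with $k_j\to\infty$.

Then $(A^-,A^+)$ is realizable.

**Proof.** Choose $t_k\downarrow0$ with $\sum M_kt_k<\infty$. Let $h$ be the continuous odd function with slope $M_k$ on $[t_{k+1},t_k]$ and slope $M_1$ on $[t_1,\infty)$. Choose points $y_k\to0$ in the slabs $T_k=\{x:t_{k+1}<\langle\zeta,x\rangle<t_k\}$, and put

$$\varphi(x)=h(\langle\zeta,x\rangle)+\sum_k\rho_k\,(f_k-M_k\zeta)\Big(\frac{x-y_k}{\rho_k}\Big).$$

Here $\rho_k>0$ is so small that the $k$th term is bounded by $1/k$ and is supported in a closed ball about $y_k$, of radius at most $1/k$, contained in $T_k$. The function $\varphi$ is continuous. On $T_k$ it is a rescaled copy of $f_k$ plus a constant. So b) and property 1) give $A^\pm\subset D^\pm\varphi(0)$.

On the hyperplane $\langle\zeta,x\rangle=0$ all the sets $\partial^\pm_\varepsilon\varphi(x)$ are empty, since $h(t_k)\ge M_kt_k$ and $h$ is odd. Near any other point outside the slabs, $\varphi$ equals $h\circ\zeta$ and is convex or concave. Put $S_k=S_k^-\cup[M_k,M_{k+1}]\zeta$. These sets still tend into $A^-$. By property 3),

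$$\partial_\varepsilon^-\varphi(x)\subset\bigcup_{k\ge m}S_k+\varepsilon B\qquad\text{if }|\langle\zeta,x\rangle|<t_m.$$

If $\dim X<\infty$, this inclusion for $\varepsilon=0$ and property 2) give $D^-\varphi(0)\subset A^-$.

In general, the sets $F\cup\bigcup_{k\ge m}(S_k\cap rB)$, with $F$ corresponding to $r$, are compact. By (1), any $x^*\in D^-\varphi(0)$ therefore lies in the norm closure of $A^-\cup\bigcup_{k\ge m}S_k$ for every $m$. So either $x^*\in A^-$, or $x^*$ is a norm limit of points of sets $S_{k_j}$ with $k_j\to\infty$. In the latter case again $x^*\in A^-$. The other sign is symmetric, and the lemma is proved.

**Proof of Theorem 2.** We first describe an operation on functions. Let $f$ be affine with derivative $a$ on $y+3rB$, let $P\subset X^*$ be a finite set containing $a$, and let $\delta>0$. In this ball replace $f$ by $\tilde f=\min\{f,\psi\}$, where

$$\psi(x)=f(y)+\max_{b\in P}\langle b,x-y\rangle+\delta\big(\max\{\|x-y\|,r\}-2r\big).$$

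The change is bounded and vanishes for $\|x-y\|\ge2r$. Near $y$ the function $\tilde f$ equals $\max_{b\in P}\langle b,x-y\rangle$ plus a constant. Inside the ball,

$$\partial^-_\varepsilon\tilde f(x)\subset{\rm co}\,P+(\delta+\varepsilon)B,\qquad\partial^+_\varepsilon\tilde f(x)\subset\bigcup_{b\in P}[a,b]+(\delta+\varepsilon)B.\tag{5}$$

The first inclusion is property 3) applied to $f$ or to the convex function $\psi$. For the second, take an affine minorant $\ell$ of $\psi$ that is exact at $x$ and has derivative in $P+\delta B$. Then apply property 3), with signs reversed, to the concave minorant $\min\{f,\ell\}$ of $\tilde f$.

By the Josefson–Nissenzweig theorem [10, Chap. XII], $X^*$ contains unit vectors $\theta_j$ tending weak\* to $0$. For any unit vector $\zeta$, weak\* lower semicontinuity of the norm gives $\inf_t\|\zeta+t\theta_j\|\ge1/2$ for large $j$. Fix $\zeta$. Applying this observation twice, and using the triangle inequality, we find unit vectors $\xi_k,\eta_k$ tending weak\* to $0$ such that

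$$\|s\zeta+t\xi_k\|\ge\tfrac13\max\{|s|,|t|\},\qquad\|s\xi_k+t\eta_k\|\ge\tfrac13\max\{|s|,|t|\}.\tag{6}$$

If both given sets $A^\pm$ are empty, take $f_k=k\zeta$ in Lemma 3. Otherwise choose a norm-dense sequence $\{p_i^\pm\}$ in each nonempty set. Assign to every $k$ a sign and an index $i$ so that each available combination occurs infinitely often.

Suppose that $p=p_i^-$ is assigned to $k$. Put $\lambda=3(\|p\|+i)$, and choose $M=M_k$ larger than $M_{k-1}$, $\lambda$, and $6(\|p\|+k+1)$. Apply the operation to $M\zeta$ with $\delta=1/k$ and

$$P=\{M\zeta,\ p+M\xi_k\}.$$

The result is affine with derivative $p+M\xi_k$ on some ball. Apply the operation there, with the same $\delta$ and with

$$P=p+\{M\xi_k,\ \lambda\xi_k+M\eta_k,\ \lambda\xi_k-M\eta_k\}.\tag{7}$$

The resulting function $f_k$ has the subgradient $p+\lambda\xi_k$. For fixed $i$ these subgradients are bounded and tend to $p$.

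Let $S_k^+$ be the union of the segments appearing in (5) for the two operations, enlarged by adding $k^{-1}B$. By (6), its points have norm at least $M/6-\|p\|-1>k$. Let
$$S_k^-=S_k^+\cup({\rm co}\,P+k^{-1}B),$$
with $P$ from (7). Every point of ${\rm co}\,P$ has the form $p+s\xi_k+t\eta_k$ with $s\ge\lambda$, and so has norm at least $i$.

If $p_i^+$ is assigned to $k$, we carry out the same construction, replace $f_k(x)$ by $-f_k(-x)$, and interchange $S_k^-$ and $S_k^+$.

Fix $r$ and let $k>r$. A point of $S_k^\pm\cap rB$ lies within $1/k$ of some $p_i^\pm+s\xi_k+t\eta_k$ with $i\le r+1$. By (6), $s$ and $t$ are bounded independently of $k$. Hence the sets $S_k^\pm$ tend into $A^\pm$, with $F=\{p_i^\pm:i\le r+1\}$. Lemma 3 completes the proof.

## 4. REALIZABLE PAIRS IN FINITE DIMENSION THREE AND HIGHER

**THEOREM 3.** Let $n\ge3$, and let $A^-,A^+\subset R^n$ be closed sets such that every bounded component of either set is contained in the other set. Then $(A^-,A^+)$ is realizable.

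In particular, any two closed sets without bounded components form a realizable pair.

The main task is to produce a subgradient $p$ while keeping all supergradients far away. We first move the gradient from $p$ to a large value, along a prescribed polygonal path, on a dense connected open set. Inside this set we then erect a branching system of narrow ridges, along which the function rises rapidly from every point. A third coordinate direction ensures that the ridges create no small subgradients.

Call an open set $W\subset R^n$ *quasiconvex* if, for some constant $c$, any $x,y\in W$ can be joined in $W$ by a polygonal path of length at most $c|x-y|$. After fine subdivision, the edges can be made parallel to the axes of any given linear coordinate system, at the cost of a constant factor in length. If the ends have rational coordinates, all vertices can be taken rational. Any open set containing a dense quasiconvex open set is itself quasiconvex.

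The next lemma uses the width function of Alberti, Csörnyei, and Preiss [11], localized by a partition of unity as in [12].

**LEMMA 4.** Let $W\ne R^n$ be open, dense, and quasiconvex, where $n\ge2$. Let $a\in R^n\setminus\{0\}$ and $\delta>0$, and let $\mu:R^n\to[0,1]$ be smooth with compact support. There are an open, dense, quasiconvex set $W'\subset W$ and a Lipschitz function $g$, vanishing wherever $\mu$ does, such that

$$\begin{aligned}&\partial_Cg(x)\subset[0,\mu(x)]a+\delta B&&(x\in W),\\&\partial_Cg(x)\subset\mu(x)a+\delta B&&(x\in W'),\\&g'(x)=0&&(x\notin W).\end{aligned}\tag{8}$$

**Proof.** We may assume that $a=e_n$. Write $v=(v',v_n)$, and put

$$\kappa=\delta/2,\qquad K=\{v:v_n\ge\kappa|v'|\}.$$

Introduce the coordinates $y_i=x_n+\kappa x_i/2$ for $i<n$, and $y_n=x_n$. Given an open set $U\subset R$ of finite measure $|U|$ containing the rationals, let $O$ be the set of points with at least one coordinate $y_i$ in $U$.

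Along a polygonal path $\gamma$ whose edge vectors lie in $K$ we have $dy_i\ge dx_n/2$. Hence $\int_\gamma1_O\,dx_n\le2n|U|$. Define

$$\omega(x)=\sup\Big[\int_\gamma1_O\,dx_n-s\Big],$$

where the supremum is over $s\ge0$ and all such paths ending at $x+se_n$. Then $0\le\omega\le2n|U|$.

Appending an edge shows that $\omega(x+v)\ge\omega(x)$ for $v\in K$. Replacing $s$ by $s+t$ shows that $\omega(x+te_n)\le\omega(x)+t$ for $t\ge0$. Equality holds here if $[x,x+te_n]\subset O$: for $s\ge t$ we replace $s$ by $s-t$, and for $s<t$ we extend the path to $x+te_n$. Finally, for $v\perp e_n$,
$$\omega(x)\le\omega(x+v+\kappa|v|e_n)\le\omega(x+v)+\kappa|v|.$$
So $\omega$ is Lipschitz. Its derivative lies in $[0,1]e_n+\kappa B$, and on $O$ it lies in $e_n+\kappa B$.

Let $\{\chi_j\}$ be a smooth, locally finite partition of unity on $W$ with compact supports in $W$. For each $j$ choose $U_j$ so small that the corresponding function $\omega_j$ satisfies

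$$\omega_j\,|(\mu\chi_j)'|\le2^{-j}\kappa,\qquad\omega_j\le{\rm dist}(\cdot,R^n\setminus W)^2\ \text{ on }{\rm supp}\,\chi_j.$$

Let $O_j$ be the corresponding set $O$, and put

$$g=\mu\sum_j\chi_j\omega_j,\qquad W'=W\setminus\bigcup_j({\rm supp}\,\chi_j\setminus O_j).$$

The set $W'$ is open, and $0\le g\le{\rm dist}(\cdot,R^n\setminus W)^2$. The product rule and property 5) show that $g$ is Lipschitz and satisfies (8).

The set $W'$ contains every point of $W$ having a rational coordinate $y_i$. It therefore contains every path in $W$ with rational vertices and edges parallel to the $y$-axes. Hence $W'$ is dense and quasiconvex, and the lemma is proved.

The ridges are supplied by the following lemma. Its two interlaced trees recall the constructions of Lakes of Wada in dimension at least three [13].

**LEMMA 5.** Let $n\ge3$ and $N>0$, and let $W\subset R^n$ be a quasiconvex open set whose complement $Z$ is nonempty and compact. Let $u$ be Lipschitz on $R^n$, with $\partial u/\partial x_i\ge N+1$ almost everywhere in $W$ for every $i$. Then there are continuous, compactly supported functions $w_1,w_2\ge0$, vanishing on $Z$, such that:

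a) $u+w_1$ has no supergradient of norm less than $N$ at any point of $\overline W$;

b) every subgradient of $u+w_1$ of norm less than $N$ is a limit of subgradients of $u$;

c) $u+w_1-w_2$ has no subgradient or supergradient of norm less than $N$ at any point of $\overline W$.

**Proof.** *Construction of two trees.* Choose $\rho$ with $Z\subset{\rm int}\,\rho B$. The trunks of the first and second trees are the rays $\{te_1:t\ge\rho\}$ and $\{-te_1:t\ge\rho\}$. For $j\ge1$ let $Z_j$ be a finite $2^{-j}$-net in ${\rm bd}\,W$.

For $j=1,2,\dots$, for each $z\in Z_j$, and for each tree, we add in turn a simple polygonal path in $W$, said to be of generation $j$. Its edges are parallel to the coordinate axes, and it starts within $2^{-j}$ of $z$. It ends on a path of generation $j-1$ of the same tree or, if $j=1$, on the part of the trunk in $(\rho+1)B$. It meets the set $T$ already constructed only at its end, and this end belongs to only one edge of $T$. Its length is at most $c_12^{-j}$, where $c_1\ge1$ is independent of $j$.

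Such a path exists. For $j\ge2$ we can choose a starting point $x\in W\setminus T$ and an admissible end $y$ with $|x-y|\le6\cdot2^{-j}$. For $j=1$ we can do so with $|x-y|\le2\rho+2$. Leave $y$ by a very short segment, parallel to an axis and perpendicular to the edge containing $y$, reaching $y'\in W\setminus T$. Join $x$ to $y'$ using quasiconvexity. Since $n\ge3$ and $T$ is a finite union of segments and rays, a small perturbation makes this path miss $T$. Make its edges parallel to the axes within $W\setminus T$, append $[y',y]$, and erase loops.

We count the trunks as edges. The two trees are disjoint and contain no cycles, and no point lies on three edges. Consequently no three edges meet pairwise. Generation $j$ lies within $(c_1+1)2^{-j}$ of $Z$, so the edges form a locally finite family in $W$. Each edge $I$ is therefore at a positive distance $d_I$ from the union of $Z$ and all edges disjoint from $I$.

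We shall use boxes
$$Q_I=I+[-r_I,r_I]^n,\qquad 0<\sqrt n\,r_I<d_I/3.$$
They lie in $W$ and are locally finite there. Boxes of disjoint edges are disjoint. Hence *no point belongs to three boxes*.

*Construction of the functions.* Let $l$ be a Lipschitz constant of $u$. Put $\Lambda=2(N+l)$ and choose $H>\Lambda c_1$. Orient every path toward its end. Each edge $I$ other than a trunk has a terminal point $b_I$, which lies on exactly one other edge $\hat I$.

On the two trunks put $h_I(x)=H+\rho+2\mp x_1$, respectively. To an edge $I$ of generation $j$ assign an affine function $h_I$ of the coordinate along $I$, increasing toward $b_I$ with slope $\Lambda$, so that

$$2^{-j}H<h_I<2^{1-j}H\ \text{ on }I,\qquad h_I(b_I)<h_{\hat I}(b_I).\tag{9}$$

This is possible because $\Lambda$ times the length of the path is less than $2^{-j}H$. Put

$$s_I(x)=\min\{(h_I(x))_+,\ L_I\,{\rm dist}(x,R^n\setminus Q_I)\},$$

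with $L_I$ so large that $s_I=(h_I)_+$ on $I$.

We choose $r_I$ and $L_I$ after $r_{\hat I}$ and $L_{\hat I}$. By (9), there is a ball $V_I$ centered at $b_I$ on which $(h_I)_+<s_{\hat I}$. Take $r_I$ so small that $\Lambda r_I\le2^{-j}$ and

$$h_I(b_I)-h_I(x)\ge\tfrac12\Lambda|b_I-x|\qquad(x\in Q_I\setminus V_I).\tag{10}$$

Let $w_1$ and $w_2$ be the suprema of the $s_I$ over the first and second trees. In generation $j$ we have $s_I\le(2H+1)2^{-j}$. Thus $w_1$ is the uniform limit of the maxima $w_1^{(j)}$ taken over the trunk and the generations up to $j$. These are continuous and have compact supports in $W$. The same holds for $w_2$. So $w_1$ and $w_2$ are continuous, have compact supports, and vanish on $Z$.

*Verification of b).* Each $s_I$ is a minimum of functions of a single coordinate. Let $x\in W$. For each of the at most two boxes containing $x$, select one of these functions attaining the minimum at $x$. Since $n\ge3$, some coordinate $x_i$ enters neither selected function. Then

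$$w_1(x-te_i)\le w_1(x)\quad\text{for small }t>0,$$

and the same holds for every $w_1^{(j)}$. Hence all subgradients of $u+w_1$ and of $u+w_1^{(j)}$ at points of $W$ have norm greater than $N$. Near $Z$ we have $w_1^{(j)}=0$. Assertion b) now follows from property 4).

*Verification of a).* We show that $u+w_1$ increases from each point of $\overline W$ at rate at least $N$ along some sequence.

Let $x\in W$. If $w_1(x)=0$, or if $w_1(x)=s_I(x)$ for the trunk $I$, move in the direction $e_1$. In the second case $s_I$ decreases at rate at most $1$, so in both cases the rate of increase is at least $N$.

Otherwise $w_1(x)=s_I(x)>0$ for another edge $I$, and then $x\in Q_I\setminus V_I$. The function $s_I$ is concave on $[x,b_I]$. By (10), it increases from $x$ toward $b_I$ at rate at least $\Lambda/2=N+l$.

Finally, let $z\in{\rm bd}\,W$. Some path of generation $j$ of the first tree starts at a point $x^j$ with $|x^j-z|\le2^{1-j}$. By (9),

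$$w_1(x^j)-w_1(z)>2^{-j}H\ge(N+l)|x^j-z|.\tag{11}$$

This proves a).

*Verification of c).* Near each point of $W$, one of $w_1,w_2$ vanishes identically. The preceding estimates apply to $u+w_1$ and, with all directions and signs reversed, to $u-w_2$. At points of ${\rm bd}\,W$ we use (11), where $w_2(x^j)=0$, together with its analogue for the second tree. The lemma is proved.

**Proof of Theorem 3.** We apply Lemma 3 with

$$\zeta=(1,\dots,1),\qquad M_k=k+2,\qquad S_k^\pm=(A^\pm+k^{-1}B)\cup\{q:|q|\ge k\}.$$

The sets $S_k^\pm$ tend into $A^\pm$. If both $A^\pm$ are empty, take $f_k=M_k\zeta$. Otherwise choose countable dense subsets of $A^-\cap A^+$, $A^-\setminus A^+$, and $A^+\setminus A^-$. Assign one of their points $p$ to each $k$, using every point infinitely often.

We construct a compactly supported continuous perturbation $f_k$ of $M_k\zeta$ whose subgradients lie in $S_k^-$ and whose supergradients lie in $S_k^+$. It will satisfy $p\in\partial_0^\pm f_k(0)$ for each sign with $p\in A^\pm$.

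*The case $p\in A^-\cap A^+$.* Put
$$\ell(x)=\langle M_k\zeta-p,x\rangle,\qquad\chi(x)=(1-|x|)_+,$$
$$u(x)=M_k\langle\zeta,x\rangle-\max\{-\chi(x),\min\{\ell(x),\chi(x)\}\}.$$
On the convex body $Z=\{x:|\ell(x)|+|x|\le1\}$ we have $u(x)=\langle p,x\rangle$. Its complement $W$ is quasiconvex, and $|u'-M_k\zeta|\le1$ almost everywhere in $W$. By Lemma 5c), with $N=k$, the function $f_k=u+w_1-w_2$ has the required properties.

*The case $p\in A^-\setminus A^+$.* By hypothesis, the component of $A^-$ containing $p$ is unbounded. Hence there is a polygonal path $\gamma$, with vertices $p=p_0,p_1,\dots,p_m=M_k\zeta$, contained in

$$\big(A^-+(2k)^{-1}B\big)\cup\{q:|q|>k+1\}.$$

We may assume that $m\ge1$ and that all $a_i=p_i-p_{i-1}$ are nonzero. Put $\delta=1/(4mk)$.

We begin with nested bumps, a device used for gradient ranges in [14]. Let $\sigma$ be smooth and bounded on $R$, with $0\le\sigma'\le1$ and $\sigma(t)=t$ near $0$. For $i=m,m-1,\dots,1$ put

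$$\beta_i(x)=\chi_i(x)\,t_i\,\sigma(\langle a_i,x\rangle/t_i),\qquad\mu_i(x)=\chi_i(x)\,\sigma'(\langle a_i,x\rangle/t_i).$$

Here $\chi_i:R^n\to[0,1]$ is smooth, equals $1$ near $0$, and is supported in $B$. For $i<m$ it is supported in the set where $\mu_{i+1}=1$. The number $t_i>0$ is so small that $|\beta_i'-\mu_ia_i|\le\delta$. Then $\beta_i'(0)=a_i$, and

$$\mu_i(x)>0\ \Longrightarrow\ \mu_j(x)=1\ \text{ for all }j>i.\tag{12}$$

Put $W_0=R^n\setminus\{0\}$. For $i=1,\dots,m$, apply Lemma 4 to $W_{i-1}$, $a_i$, $\mu_i$, and $\delta$, obtaining a set $W_i$ and a function $g_i$. Define

$$u(x)=\langle p_m,x\rangle+\sum_{i=1}^m\big(g_i(x)-\beta_i(x)\big).$$

This function is Lipschitz, equals $M_k\zeta$ outside $B$, and satisfies $u'(0)=p$. On $W_m$, (8) gives $\partial_Cu\subset p_m+2m\delta B$.

Now let $x\in W_{i-1}\setminus W_i$. The functions $g_j$ with $j>i$ have zero derivative at $x$, so they can be omitted in computing $\partial_0^-u(x)$. Applying property 5) and (8) to the remaining sum, we find that every subgradient of $u$ at $x$ lies within $2m\delta$ of a point

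$$p_m-ta_i-\sum_{j>i}\mu_j(x)a_j,\qquad0\le t\le\mu_i(x).$$

By (12), this point belongs to $\gamma$. Thus all subgradients of $u$ lie in $S_k^-$.

The set $W=W_m\cup(R^n\setminus B)$ is open, dense, and quasiconvex. Its complement is compact and contains $0$. Almost everywhere in $W$, all partial derivatives of $u$ are at least $k+1$. Apply Lemma 5 with $N=k$, and put $f_k=u+w_1$. Since $\overline W=R^n$, all supergradients of $f_k$ have norm at least $k$. By Lemma 5b), all its subgradients lie in $S_k^-$. Finally, $f_k\ge u$ with equality at $0$, so $p\in\partial_0^-f_k(0)$.

The case $p\in A^+\setminus A^-$ follows by the symmetry in property 1). Lemma 3 completes the proof.

**COROLLARY 2.** Let $n\ge3$, and let the closed sets $A^-,A^+\subset R^n$ be either both convex, or both connected and disjoint. The pair $(A^-,A^+)$ is realizable if and only if each of the two sets is unbounded or contained in the other.

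Sufficiency is Theorem 3. For necessity, suppose that $A^-$ is nonempty and bounded. By Theorem 1c), all extreme points of its convex hull lie in $A^+$. This is impossible for disjoint sets, and for convex sets it gives $A^-\subset A^+$. The same argument applies to $A^+$.

**COROLLARY 3.** The locally extreme points of $D^-\varphi(x^0)$ belong to $D^+\varphi(x^0)$ for all continuous functions $\varphi$ on a Banach space $X$ and all $x^0\in X$ if and only if $\dim X\le2$.

For $\dim X\le2$ this is Theorem 1d). In every higher dimension, Theorems 2 and 3 realize the pair consisting of a closed ray and the empty set.

Taking $A^-=A^+$ in Theorem 3 also shows that every closed subset of $R^n$, $n\ge3$, is the generalized differential $D^0\varphi(0)=D^-\varphi(0)\cup D^+\varphi(0)$ of a continuous function.

**Remark.** We have not described all realizable pairs in finite dimensions, or all pairs arising from Lipschitz functions. The hypothesis of Theorem 3 is not necessary for general sets, as the example after Theorem 1 shows when dummy variables are added. For $n\ge3$, the pairs left undecided all have a bounded component of one set that is not contained in the other.

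## LITERATURE CITED

1. A. Ya. Kruger, "Generalized differentials of nonsmooth functions, and necessary conditions for an extremum," Sib. Mat. Zh., 26, No. 3, 78–90 (1985).
2. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York (1983).
3. R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer-Verlag, Berlin (1998).
4. R. Henrion, "Topological properties of the approximate subdifferential," J. Math. Anal. Appl., 207, 345–360 (1997).
5. A. Daniilidis, R. Deville, and S. Tapia-García, "All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function," arXiv:2405.09206 (2024).
6. H. V. Tran and Y. Yu, "Pathological viscosity solutions of Hamilton–Jacobi equations," arXiv:2610.05736 (2026).
7. M. G. Crandall, L. C. Evans, and P.-L. Lions, "Some properties of viscosity solutions of Hamilton–Jacobi equations," Trans. Am. Math. Soc., 282, No. 2, 487–502 (1984).
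8. M. G. Crandall, L. C. Evans, and R. F. Gariepy, "Optimal Lipschitz extensions and the infinity Laplacian," Calc. Var. Partial Differ. Equ., 13, 123–139 (2001).
9. O. Savin, "$C^1$ regularity for infinity harmonic functions in two dimensions," Arch. Ration. Mech. Anal., 176, 351–361 (2005).
10. J. Diestel, Sequences and Series in Banach Spaces, Springer-Verlag, New York (1984).
11. G. Alberti, M. Csörnyei, and D. Preiss, "Differentiability of Lipschitz functions, structure of null sets, and other problems," in: Proceedings of the International Congress of Mathematicians, Vol. III, New Delhi (2010), pp. 1379–1394.
12. O. Maleva and D. Preiss, "Cone unrectifiable sets and non-differentiability of Lipschitz functions," Israel J. Math., 232, 75–108 (2019).
13. P. Pankka and J.-M. Wu, "On Lakes of Wada," arXiv:2601.02266 (2026).
14. J. M. Borwein, M. Fabian, I. Kortezov, and P. D. Loewen, "The range of the gradient of a continuously differentiable bump," J. Nonlinear Convex Anal., 2, No. 1, 1–19 (2001).
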